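# The Approximate Maximum Principle and the Order of Discrete Approximations for Nonconvex Neutral Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Euler approximations, with stepsize $h$, of optimal control problems for neutral systems with $m$ constant delays. The dynamics are smooth and may be nonlinear in the delayed velocities, the control set is compact, and no convexity is assumed. The pointwise approximate maximum principle is known to fail for such systems. We prove that discrete optimal controls maximize a summed Hamiltonian up to an error $O(h^{1/m})$. This holds for every supergradient of a semiconcave cost and, when $m\ge2$, for some subgradient of a Lipschitzian cost at a nearby point. In the first case we find the worst-case error, up to a constant factor, for every stepsize and every vector of delays. For $m\ge2$ rationally independent delays rounded to the nearest grid points, we show that the worst-case order of convergence of trajectory sets and optimal values is exactly $1/(1+\omega)$, where $\omega\ge m-1$ is the Diophantine exponent of the delays. Moving such delays by $O(h^{2/m})$ always gives the order $1/m$. The lower bounds are proved on suitable horizons, at least five times the longest delay.

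**Key words and phrases.** Optimal control, neutral systems, discrete approximations, approximate maximum principle, hidden convexity, subdifferentials and superdifferentials, Diophantine approximation.

## 1 Introduction

We investigate finite-difference control systems in which the velocity depends on its own past values. Our model is the Mayer problem $(P_h)$:

$$\text{minimize}\quad \varphi(x(t_1)) \tag{1.1}$$

subject to

$$x(t+h)=x(t)+hv(t),\qquad v(t)=f(t,\xi(t),\zeta(t),u(t)), \tag{1.2}$$

$$u(t)\in U,\qquad t\in T:=\{0,h,\dots,t_1-h\}, \tag{1.3}$$

$$x(t)=c(t)\ \text{ for } t\le0,\qquad v(t)=\frac{c(t+h)-c(t)}{h}\ \text{ for } t<0, \tag{1.4}$$

where $x(t)\in\mathbb R^n$ and

$$\xi(t):=(x(t),x(t-\tau_1),\dots,x(t-\tau_m)),\qquad \zeta(t):=(v(t-\tau_1),\dots,v(t-\tau_m)).$$

The stepsize $h\le1/2$ divides $t_1$. The delays $\tau_i=N_ih$, $N_i\in\mathbb N$, lie in a fixed interval $[\tau_*,\tau^*]$ with $\tau_*>0$. This is the Euler approximation of the problem $(P)$ of minimizing (1.1) over the trajectories of the neutral system

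$$\dot x(t)=f\big(t,x(t),x(t-\theta_1),\dots,x(t-\theta_m),\dot x(t-\theta_1),\dots,\dot x(t-\theta_m),u(t)\big) \tag{1.5}$$

with Borel controls $u(t)\in U$, delays $\theta_i\in(\tau_*,\tau^*)$, and $x=c$ on $[-\tau^*,0]$. Delayed controls that enter smoothly can be put in this form by adding a state variable whose velocity is $u$.

Continuous-time systems owe the maximum principle to a hidden convexity that discrete systems lack [14]. Accordingly, the discrete maximum principle of Mordukhovich and Shvartsman [10], which covers multiple delays and neutral terms, is global under convexity of the velocity sets and carries no information when $U$ is finite. One expects hidden convexity to reappear as $h\to0$. The *approximate maximum principle* (AMP) makes this precise: the pointwise maximum condition holds with an error that vanishes with $h$. It was proved for smooth problems in [8]. Superdifferential versions were obtained in [11], also for state delays, and in [12] under endpoint constraints. Examples in [11] (see also [9, Section 6.4]) show that the AMP fails for convex nonsmooth costs, and that it fails for neutral systems even with smooth data.

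Convergence of discrete approximations was studied qualitatively in [13] for neutral inclusions that are linear in the delayed velocity. Rates without convexity are known for systems without delays; see, e.g., [6, 16]. In continuous time, Warga and Zhu [20] and Boccia and Vinter [2] showed that systems with noncommensurate control delays obey a maximum condition in integral form. We know of no AMP and no error estimate for general nonconvex systems (1.2).

Our aim is to measure how much hidden convexity (1.2) has at a given stepsize. The *standing assumptions* are as follows. The set $U$ is a compact metric space, and $c$ has a Lipschitzian derivative. The function $f$ is continuous and bounded. It is Lipschitzian in $(t,\xi,\zeta)$ uniformly in $u$, and its derivative in $(\xi,\zeta)$ exists and is Lipschitzian in $(\xi,\zeta)$ uniformly in $(t,u)$.

We use a summed Hamiltonian in which the state is frozen but the delayed velocities respond to the control. It is a discrete counterpart of the integral in [2, 20]. There are three main results.

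- **Superdifferential form.** For every supergradient of a semiconcave cost, the maximum condition holds with an error $O(\varepsilon_h)$, where $\varepsilon_h=O(h^{1/m})$ is an isoperimetric index of the delays. If $t_1\ge5\tau^*$, the bound is attained up to a constant for every $h$ and all delays.
- **Subdifferential form.** For a Lipschitzian cost, the condition holds with an error $O(h^{1/\max\{m,2\}})$ for some subgradient at a nearby point. Endpoint constraints are allowed if they are slightly relaxed. Thus, for $m\ge2$, nonsmoothness does not change the worst-case order.
- **Order of convergence.** For $m\ge2$ rationally independent delays rounded to the nearest grid points, the worst-case order of convergence of $(P_h)$ to $(P)$ is determined by the Diophantine exponent of $\theta$. It equals $1/m$ for almost all $\theta$, never exceeds $1/m$, and may be zero.

Section 2 collects the tools. Sections 3 and 4 prove the two forms of the AMP, and Section 5 treats convergence.

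We write $N=(N_1,\dots,N_m)$, and similarly $\tau$ and $\theta$. The symbol $|\cdot|$ denotes the Euclidean norm or the cardinality of a set, $e_i$ are the coordinate vectors, and $A^*$ is the transpose of $A$. Positive constants $C$, and those implied by $O(\cdot)$ in the proofs, depend only on $n,m,t_1,\tau_*,\tau^*$ and the bounds and Lipschitz constants of $f$, its derivative, and $\dot c$. They do not depend on $h$, $N$, or $\varphi$. Constants written "const" may also depend on $\theta$.

## 2 Tools of Nonsmooth Analysis and Combinatorics

We denote by $\partial\varphi$ the basic (limiting) subdifferential and by $\mathcal N(\cdot\,;\Omega)$ the basic normal cone. We need three facts about Lipschitzian functions [9, 15].

- If $\psi$ attains its minimum over a closed convex set at $w_0$, then some $w^*\in\partial\psi(w_0)$ satisfies $\langle w^*,w-w_0\rangle\ge0$ on that set.
- Every subgradient of $\max\{\psi_1,\psi_2\}$ is a convex combination of subgradients of the active functions.
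- At $x\notin\Omega$, where $\Omega$ is closed, every subgradient of $\operatorname{dist}(\cdot\,;\Omega)$ is a unit vector in $\mathcal N(w;\Omega)$ for some point $w\in\Omega$ nearest to $x$.

For $\kappa\ge0$, let $\partial^+_\kappa\varphi(\bar x)$ be the set of all $x^*$ such that

$$\varphi(x)\le\varphi(\bar x)+\langle x^*,x-\bar x\rangle+\kappa|x-\bar x|^2\quad\text{for all }x. \tag{2.1}$$

If $\varphi$ is semiconcave, that is, $\varphi-\kappa|\cdot|^2$ is concave, this set is the whole Fréchet superdifferential.

We also use three classical theorems.

**(SF)** *Shapley–Folkman* [18]. If $A_1,\dots,A_J\subset\mathbb R^R$, every point of $\sum_j\operatorname{co}A_j$ is a sum of points $a_j\in\operatorname{co}A_j$ with $a_j\in A_j$ for all but at most $R$ indices.

**(SW)** *Stromquist–Woodall* [19]. Given $R$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $R$ subintervals has measure $\alpha$ for each of them.

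**(FL)** *Khinchin's flatness theorem*; see [7]. If a convex body contains no point of a full-rank lattice, then for some nonzero vector $w$ of the dual lattice the oscillation of $\langle w,\cdot\rangle$ on the body is bounded by a constant depending only on the dimension.

Let $y$ be a function on the grid with $y=c$ for $t\le0$, and let $u$ be a control. The *frozen velocity* $w=v[y,u]$ is defined by the recursion

$$w(t)=f\big(t,y(t),y(t-\tau_1),\dots,y(t-\tau_m),w(t-\tau_1),\dots,w(t-\tau_m),u(t)\big),\quad t\in T, \tag{2.2}$$

with the tail velocities from (1.4). A process satisfies $v=v[x,u]$. Put

$$K:=\lfloor t_1/\tau_*\rfloor+1,\qquad \mathcal K:=\{k\in\mathbb Z_+^m:\ |k|_1\le K\}.$$

The recursion has depth at most $K$. Hence $v[y,u](t)$ depends only on the values of $y$ and $u$ at the times $t-k\cdot\tau$, $k\in\mathcal K$. As a function of these values of $y$, it is bounded, Lipschitzian, and has a Lipschitzian derivative, all with constants $C$. By Gronwall's inequality, the trajectory $x$ generated by $u$ satisfies

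$$\max_t|x(t)-y(t)|\le C\max_t\Big|y(t)-c(0)-h\sum_{0\le s<t}v[y,u](s)\Big|. \tag{2.3}$$

Next we record how the delays link different times. Let $G:=\mathbb Z/N_1\mathbb Z$, and define $\pi\colon T\to G$ by $\pi(t):=t/h \bmod N_1$. Each fiber of $\pi$ has at most $K$ points. Let $Q:=\{k\cdot N \bmod N_1:\ k\in\mathcal K\}$. A point $b\in G$ is *split* by a partition of $G$ if $b-Q$ meets two of its parts. Controls can be glued at all other points:

**(G)** If $G$ is partitioned into sets $S_j$ and $u=u_j$ on $\pi^{-1}(S_j)$, then $v[y,u](t)=v[y,u_j](t)$ whenever $\pi(t)\in S_j$ is not split.

For $S\subset G$ put $\operatorname{per}S:=\sum_{i=2}^m|S\,\triangle\,(S+N_i)|$. Then $|S\,\triangle\,(S+g)|\le K\operatorname{per}S$ for $g\in Q$. Therefore $S$ and its complement split at most $C\operatorname{per}S$ points. Define the *isoperimetric index*

$$\varepsilon_h:=\min_{\emptyset\ne B\subset G}\Big(h|B|+\frac{\operatorname{per}B}{|B|}\Big) \tag{2.4}$$

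and, for $m\ge2$, the length of the shortest relation among the grid delays,

$$\lambda_h:=\min\{|k|_\infty:\ k\in\mathbb Z^m\setminus\{0\},\ k\cdot N=0\}.$$

**Proposition 2.1** *If $m=1$, then $\varepsilon_h=h$. If $m\ge2$, then*

$$C^{-1}\min\{h^{1/m},\,h\lambda_h^{m-1}\}\le\varepsilon_h\le Ch^{1/m}.$$

**Proof.** The first assertion is clear. Let $m\ge2$ and $L\in\mathbb N$. Define $\psi(k):=\sum_{i\ge2}k_iN_i\bmod N_1$ on the box $\Lambda_L:=\{0,\dots,L-1\}^{m-1}$, and let $\mu(b):=|\psi^{-1}(b)|$. The level sets $B_j:=\{\mu\ge j\}$, $j\ge1$, satisfy

$$\sum_j|B_j|=L^{m-1},\qquad \sum_j\operatorname{per}B_j=\sum_{i\ge2}\sum_b|\mu(b)-\mu(b-N_i)|\le2(m-1)L^{m-2}.$$

Hence there is a nonempty set $B$ with

$$B\subset\psi(\Lambda_L),\qquad \operatorname{per}B\le2(m-1)|B|/L. \tag{2.5}$$

Taking $L=\lceil h^{-1/m}\rceil$ gives the upper bound.

For the lower bound we use the translation argument of [5]. Given $B$, let $L:=\lceil(2|B|)^{1/(m-1)}\rceil$. If $mL\tau^*/\tau_*>\lambda_h$, then $h|B|\ge h\lambda_h^{m-1}/C$. Otherwise $\psi$ is injective, since a coincidence would give a relation shorter than $\lambda_h$. Each point of $B$ is then moved out of $B$ by at least half of the translations $\psi(k)$. So one translation moves at least $|B|/2$ points out of $B$. It moves at most $L\operatorname{per}B$ points out, whence

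$$h|B|+\frac{\operatorname{per}B}{|B|}\ge h|B|+C^{-1}|B|^{-1/(m-1)}\ge C^{-1}h^{1/m}.\qquad\square$$

Suppose that $|\tau-\theta|_\infty\le h$ and that, for some $A>0$,

$$|k\cdot\theta|\ge A^{-1}|k|^{-\omega}\quad\text{for all }k\in\mathbb Z^m\setminus\{0\}. \tag{2.6}$$

A relation $k\cdot N=0$ gives $|k\cdot\theta|\le m|k|_\infty h$. Therefore

$$\lambda_h\ge\mathrm{const}\cdot h^{-1/(1+\omega)}. \tag{2.7}$$

For $\theta_i=2^{(i-1)/m}$, condition (2.6) holds with $\omega=m-1$, because the norm of the algebraic integer $k\cdot\theta$ is a nonzero integer. For these delays $\varepsilon_h$ has the exact order $h^{1/m}$. In contrast, if all $\tau_i$ are multiples of one fixed grid time, the subgroup generated by the $N_i$ has bounded size and zero perimeter, and $\varepsilon_h=O(h)$.

From now on we put

$$r:=h^{1/\max\{m,2\}},\qquad\text{so that } r^2\ge h.$$

The next result orders $G$ so that, apart from one exceptional set, each cut is cheap.

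**Proposition 2.2** *There are a linear order on $G$ and a set $D\subset G$ with $h|D|\le Cr$ such that every partition of $G$ into $J$ order intervals splits at most $CJr^2/h$ points outside $D$.*

**Proof.** For $m=1$ no point is split. Let $m\ge2$ and $L:=\lceil1/r\rceil$, and take $B$ from (2.5). Following the random partition method of [3], list the elements $a_1,a_2,\dots$ of $G$ in a uniformly random order and put

$$G_j:=(a_j+B)\setminus\bigcup_{l<j}(a_l+B).$$

The part containing $b$ is determined by the first listed element of $b-B$. Hence, for $g\in Q$, the points $b$ and $b-g$ lie in different parts with probability

$$\frac{|B\,\triangle\,(B+g)|}{|B\cup(B+g)|}\le\frac CL.$$

Fix a listing for which the set $D$ of points split by $\{G_j\}$ has at most $CN_1/L$ elements. Then $h|D|\le Cr$.

Order the parts $G_j$ by their indices. Order the points $b\in G_j$ by the lexicographically first $k\in\Lambda_L$ with $b=a_j+\psi(k)$.

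Suppose that $b\notin D$ is split by a partition into intervals. Then $b-Q$ lies in one $G_j$, and one of the $J-1$ cuts separates two of its points. The portion of $G_j$ before this cut is $G_j\cap(a_j+\psi(A))$ for an initial lexicographic segment $A$ of $\Lambda_L$. Thus $b$ is split by $a_j+\psi(A)$ and its complement. Since $A$ meets each line parallel to an axis in an interval,

$$\operatorname{per}\psi(A)\le2\sum_{i\ge2}|(A+e_i)\setminus A|\le2(m-1)L^{m-2}\le Cr^2/h.$$

Each cut falls inside at most one $G_j$, so it accounts for at most $Cr^2/h$ points. $\square$

## 3 The Approximate Maximum Principle in Superdifferential Form

Fix a process $\{\bar x,\bar u\}$ with velocity $\bar v$. Let $f_{\xi_0}(t),\dots,f_{\xi_m}(t)$ and $f_{\zeta_1}(t),\dots,f_{\zeta_m}(t)$ be the partial derivatives of $f$ along it, and put $\tau_0:=0$. The *adjoint system* is

$$\begin{aligned}
q(t)&=p(t+h)+\sum_{i=1}^m f_{\zeta_i}^*(t+\tau_i)\,q(t+\tau_i),\\
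p(t)&=p(t+h)+h\sum_{i=0}^m f_{\xi_i}^*(t+\tau_i)\,q(t+\tau_i),\qquad t\in T,
\end{aligned} \tag{3.1}$$

where terms with $t+\tau_i\ge t_1$ are omitted. The *summed Hamiltonian* is

$$\mathcal H(p,u):=h\sum_{t\in T}\big\langle p(t+h),\,v[\bar x,u](t)\big\rangle. \tag{3.2}$$

If $f$ does not depend on $\zeta$, then (3.1) is the adjoint system of [10], and the summands in (3.2) are the usual Hamilton–Pontryagin functions.

The first equation in (3.1) gives $|q(t)|\le C\max_{s>t}|p(s)|$. By Gronwall's inequality, $p(t)=\Phi(t)^*p(t_1)$ with matrices $\|\Phi(t)\|\le C$. Put

$$g_u(t):=h\,\Phi(t+h)\big(v[\bar x,u](t)-\bar v(t)\big),\qquad Z(u):=\sum_{t\in T}g_u(t).$$

Then $|g_u(t)|\le Ch$ and

$$\mathcal H(p,u)-\mathcal H(p,\bar u)=\langle p(t_1),Z(u)\rangle. \tag{3.3}$$

Let $d(u):=h\,|\{t\in T:u(t)\ne\bar u(t)\}|$. Let $E(u)$ be the set of $t\in T$ such that $u\ne\bar u$ at one of the times $t-k\cdot\tau\in T$, $k\in\mathcal K$. Then $h|E(u)|\le Cd(u)$, and $g_u$ vanishes outside $E(u)$.

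**Proposition 3.1** *For every process $\{x,u\}$, the increment $\Delta x:=x-\bar x$ satisfies*

$$\max_t|\Delta x(t)|\le Cd(u),\qquad |\Delta x(t_1)-Z(u)|\le Cd(u)^2.$$

**Proof.** Write $d=d(u)$. The first estimate is (2.3) with $y=\bar x$.

Let $\eta$ be the derivative of $y\mapsto v[y,\bar u]$ at $\bar x$ in the direction $\Delta x$. Then $\eta=0$ for $t<0$, and

$$\eta(t)=\sum_{i=0}^m f_{\xi_i}(t)\Delta x(t-\tau_i)+\sum_{i=1}^m f_{\zeta_i}(t)\eta(t-\tau_i).$$

For $t\notin E(u)$ we may replace $u$ by $\bar u$ in the frozen velocities, so $v[x,u](t)-v[\bar x,u](t)=\eta(t)+O(d^2)$. For $t\in E(u)$, both this difference and $\eta(t)$ are $O(d)$. Hence

$$h\sum_{t\in T}\big|v[x,u](t)-v[\bar x,u](t)-\eta(t)\big|\le Cd^2. \tag{3.4}$$

Using (3.1) and shifting the summation indices, we obtain

$$\begin{aligned}
h\sum_t\langle p(t+h),\eta(t)\rangle
&=h\sum_t\Big\langle q(t),\ \eta(t)-\sum_{i=1}^m f_{\zeta_i}(t)\eta(t-\tau_i)\Big\rangle\\
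&=h\sum_t\Big\langle q(t),\ \sum_{i=0}^m f_{\xi_i}(t)\Delta x(t-\tau_i)\Big\rangle
=\sum_t\langle p(t)-p(t+h),\Delta x(t)\rangle.
\end{aligned}$$

Summation by parts now gives

$$\langle p(t_1),\Delta x(t_1)\rangle=h\sum_t\big\langle p(t+h),\ v[x,u](t)-\bar v(t)-\eta(t)\big\rangle.$$

By (3.4), the right-hand side is $\langle p(t_1),Z(u)\rangle+O(|p(t_1)|d^2)$. Since $p(t_1)$ is arbitrary, the second estimate follows. $\square$

**Theorem 3.2** *Let $\{\bar x,\bar u\}$ be optimal for $(P_h)$. For every $x^*\in\partial^+_\kappa\varphi(\bar x(t_1))$, the solution of (3.1) with $p(t_1)=-x^*$ satisfies*

$$\mathcal H(p,u)\le\mathcal H(p,\bar u)+C(|x^*|+\kappa)\,\varepsilon_h\,d(u)\quad\text{for all controls }u. \tag{3.5}$$

*In particular, $\bar u$ maximizes $\mathcal H(p,\cdot)$ up to an error $C(|x^*|+\kappa)h^{1/m}$.*

**Proof.** Optimality, (2.1), and Proposition 3.1 give, for every control $u'$,

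$$\langle p(t_1),Z(u')\rangle\le C(|x^*|+\kappa)\,d(u')^2. \tag{3.6}$$

Fix $u$, and let $B$ attain the minimum in (2.4). For $a\in G$, let $u_a$ equal $u$ on $\pi^{-1}(a+B)$ and $\bar u$ elsewhere. Then

$$d(u_a)\le Kh|B|,\qquad \sum_{a\in G}d(u_a)=|B|\,d(u).$$

If $t\notin E(u)$, then $g_{u_a}(t)=g_u(t)=0$. If $t\in E(u)$, property (G) gives $g_{u_a}(t)=\mathbf 1_{a+B}(\pi(t))\,g_u(t)$ for all but $C\operatorname{per}B$ values of $a$. Summing over $a$ and $t$, we get

$$\Big|\sum_{a\in G}Z(u_a)-|B|\,Z(u)\Big|\le C\,d(u)\operatorname{per}B.$$

Now add the inequalities (3.6) for all $u'=u_a$. This yields

$$|B|\,\langle p(t_1),Z(u)\rangle\le C(|x^*|+\kappa)\big(h|B|^2+\operatorname{per}B\big)d(u).$$

Dividing by $|B|$ and using (3.3) proves (3.5). The last assertion follows from Proposition 2.1. $\square$

For one delay, the condition separates into conditions that each involve at most $K$ times.

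**Corollary 3.3** *If $m=1$ in Theorem 3.2, then for every $b\in G$ and every control $u$,*

$$\sum_{\pi(t)=b}\big\langle p(t+h),\,v[\bar x,u](t)-\bar v(t)\big\rangle\le C(|x^*|+\kappa)h.$$

**Proof.** Apply (3.5) to the control that equals $u$ on $\pi^{-1}(b)$ and $\bar u$ elsewhere, and divide by $h$. $\square$

Without neutral terms, changing $\bar u$ at a single time in Corollary 3.3 gives the usual pointwise AMP.

We now show that $\varepsilon_h$ is the true error. Let $t_1\ge5\tau^*$. Let $\chi$ be the continuous function that is $0$ on $[0,\tau^*]$, is $1$ on $[\tau^*+\tau_*,t_1]$, and is affine in between. Consider $U=\{0,1\}$, the cost $\varphi(x)=x_2^2+x_3$, and the system

$$v_1(t)=u(t),\qquad v_2(t)=\chi(t)u(t),\qquad v_3(t)=\chi(t)\sum_{i=1}^m\big(u(t)-v_1(t-\tau_i)\big)^2. \tag{3.7}$$

Here and in (5.4) below, $f$ is cut off outside a bounded set containing all velocities, so that the standing assumptions hold.

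**Theorem 3.4** *Let $t_1\ge5\tau^*$, and let $h$ and $N$ be arbitrary. Take the constant tail $c\equiv(0,-a,0)$ with $a:=\varepsilon_h/(8mK)$. Then $\bar u\equiv0$ is optimal for (3.7). Whenever $|\hat x-\bar x(t_1)|\le a/2$ and $p(t_1)=-\nabla\varphi(\hat x)$, one has*

$$\max_u\mathcal H(p,u)-\mathcal H(p,\bar u)\ge\tau_*a.$$

**Proof.** Take any control $u$. Let $M$ be the number of pairs $(t,i)$ with $t\in T$, $t\ge\tau^*+\tau_*$, and $u(t)\ne u(t-\tau_i)$. Then $x_3(t_1)\ge hM$. Call $b\in G$ *irregular* if $u$ is not constant on $\pi^{-1}(b)\cap[\tau^*,t_1)$. There are at most $M$ irregular points.

The map $\pi$ is a bijection from $I:=T\cap[t_1-\tau_1,t_1)$ onto $G$. Put $S:=\{\pi(t):t\in I,\ u(t)=1\}$. If $t\in I$ and $\pi(t)\in S\,\triangle\,(S+N_i)$, then either $(t,i)$ is counted in $M$ or $\pi(t)-N_i$ is irregular. Hence $\operatorname{per}S\le mM$. The number $\sigma:=h\sum_t\chi(t)u(t)$ satisfies

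$$h|S|\le\sigma\le Kh(|S|+M).$$

Taking a singleton in (2.4) shows that $\varepsilon_h\le2m$, so $2aK\le1/2$. Consequently,

$$\varphi(x(t_1))-a^2\ge\sigma^2-2a\sigma+hM\ge h\Big(h|S|^2+\frac{\operatorname{per}S}{2m}-\frac{\varepsilon_h|S|}{4m}\Big)\ge0,$$

where the last step uses (2.4). The control $\bar u\equiv0$ has cost $a^2$, so it is optimal.

Since $f$ does not depend on $\xi$, we have $p\equiv(0,-2\hat x_2,-1)$, and $-2\hat x_2\ge a$. The control $u\equiv1$ gives $v_3\equiv0$. It therefore increases $\mathcal H$ by at least $ah\sum_t\chi(t)\ge a\tau_*$. $\square$

In this example the dynamics and the cost are fixed. Only the initial state depends on $h$ and $N$.

## 4 The Approximate Maximum Principle with Subgradients and Normals

For a Lipschitzian cost we must combine several variations of the control with an error of order $r^2$. Proposition 2.2 makes this possible with a bounded number of cuts.

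**Theorem 4.1** *Let $\varphi$ be Lipschitzian with constant $\ell$, and let $\{\bar x,\bar u\}$ be optimal for $(P_h)$. Then there are $\hat x\in\mathbb R^n$ and $x^*\in\partial\varphi(\hat x)$ such that*

$$|\hat x-\bar x(t_1)|\le Cr,\qquad -C\ell r^2\le\varphi(\hat x)-\varphi(\bar x(t_1))\le0,$$

*and the solution of (3.1) with $p(t_1)=-x^*$ satisfies*

$$\mathcal H(p,u)\le\mathcal H(p,\bar u)+C\ell r\quad\text{for all controls }u. \tag{4.1}$$

**Proof.** We may assume $\ell>0$. Write $\bar x_1:=\bar x(t_1)$. The convex hull $\mathcal Z$ of all vectors $Z(u)$ is compact, contains $0$, and is bounded by $C$. We first show that for each $z\in\mathcal Z$ there is a process $\{x,u\}$ with

$$|x(t_1)-\bar x_1-rz|\le Cr^2. \tag{4.2}$$

By Carathéodory's theorem, $z=\sum_{j=0}^n\alpha_jZ(u_j)$ is a convex combination of $n+1$ such vectors. Take the order and the set $D$ from Proposition 2.2, and put $D':=D-Q$. Consider the following functions $F$ on $G$: the constant $1$, the indicator of $D'$, and the components of

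$$\Gamma_j(b):=h^{-1}\sum_{\pi(t)=b}g_{u_j}(t),\qquad j=0,\dots,n.$$

There are at most $C$ of them, and each is bounded by $C$.

Replace the points of $G$ by consecutive unit intervals. Apply (SW) to the nonzero positive and negative parts of these functions to extract a set carrying the fraction $r\alpha_0$ of each. Join the remaining intervals end to end, and repeat to extract the fractions $r\alpha_1,\dots,r\alpha_n$ of the original totals. Assign each point of $G$ to the set containing the midpoint of its unit interval. Only $C$ unit intervals have been cut. We obtain a partition $S_0,\dots,S_{n+1}$ of $G$, made of at most $C$ order intervals, such that

$$\Big|\sum_{b\in S_j}F(b)-r\alpha_j\sum_{b\in G}F(b)\Big|\le C,\qquad j=0,\dots,n. \tag{4.3}$$

In particular, $S:=S_0\cup\dots\cup S_n$ satisfies $h|S|\le Cr$ and $h|S\cap D'|\le Cr^2$.

Let $u=u_j$ on $\pi^{-1}(S_j)$, where $u_{n+1}:=\bar u$. Then $d(u)\le Cr$. At most $Cr^2/h$ points outside $D$ are split. If $b\in D$ is split, then $b-Q$ meets $S$, and so $b\in(S\cap D')+Q$. Thus at most $Cr^2/h$ points are split in all. By (G) and (4.3),

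$$Z(u)=h\sum_{j=0}^n\sum_{b\in S_j}\Gamma_j(b)+O(r^2)=rz+O(r^2).$$

Proposition 3.1 gives (4.2). By optimality there is a constant $C_1>0$ with

$$\varphi(\bar x_1+rz)\ge\varphi(\bar x_1)-C_1\ell r^2\quad\text{for all }z\in\mathcal Z. \tag{4.4}$$

We finish with a mean value argument of the type used in [4]. Let $(w_0,s_0)$ minimize

$$\varphi(\bar x_1+rw)+2C_1\ell r^2s$$

over the compact convex set $\{(w,s):0\le s\le1,\ w\in s\mathcal Z\}$. The minimum is at most $\varphi(\bar x_1)$, so (4.4) forces $s_0<1$. Since $w_0\in\mathcal Z$, the point $\hat x:=\bar x_1+rw_0$ satisfies the stated estimates. Some $x^*\in\partial\varphi(\hat x)$ satisfies

$$r\langle x^*,w-w_0\rangle+2C_1\ell r^2(s-s_0)\ge0$$

on the above set. Taking $(w,s)=(w_0+(1-s_0)z,\,1)$ gives $\langle-x^*,z\rangle\le2C_1\ell r$ for all $z\in\mathcal Z$. By (3.3), this proves (4.1). $\square$

**Corollary 4.2** *Let $\varphi$ be Lipschitzian with constant $\ell$, and let $\Omega\subset\mathbb R^n$ be nonempty and closed. There is a constant $C$ with the following property. Suppose that $\{\bar x,\bar u\}$ is optimal for $(P_h)$ under the additional constraint $\operatorname{dist}(x(t_1);\Omega)\le\delta$, where $\delta>C(1+\ell)r^2$. Then there are $\hat x\in\mathbb R^n$, $w\in\Omega$, $\mu_0\ge0$, $\nu\in\mathcal N(w;\Omega)$, and a solution of (3.1) such that*

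$$|\hat x-\bar x(t_1)|\le Cr,\qquad |w-\hat x|\le\delta,\qquad \mu_0+|\nu|=1,\qquad -p(t_1)\in\mu_0\partial\varphi(\hat x)+\nu,$$

*and (4.1) holds with $1+\ell$ in place of $\ell$.*

**Proof.** The process is optimal, without the endpoint constraint, for the cost

$$\Psi(x):=\max\{\varphi(x)-\varphi(\bar x(t_1)),\ \operatorname{dist}(x;\Omega)-\delta\},$$

and $\Psi(\bar x(t_1))=0$. Theorem 4.1 gives $\hat x$ with $-\delta<\Psi(\hat x)\le0$. Thus $\operatorname{dist}(\hat x;\Omega)\le\delta$, and $\hat x\notin\Omega$ if the second function is active. Now apply the rules for the maximum and distance functions from Section 2. $\square$

Theorem 3.2 applies to *every* supergradient at the optimal endpoint, and its error is proportional to $d(u)$. Theorem 4.1 applies to all Lipschitzian costs, but it provides only *some* subgradient at a nearby point. For $m\ge2$ the two forms have the same worst-case exponent. Indeed, take $\theta_i=2^{(i-1)/m}$ and $|\tau-\theta|_\infty\le h$ in Theorem 3.4, with the cost modified outside a large ball to make it Lipschitzian. Then $|\hat x-\bar x(t_1)|$ and the error in (4.1) cannot both be $o(h^{1/m})$. We do not address the sharpness of Theorem 4.1 for $m=1$.

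## 5 The Order of Convergence of Discrete Approximations

Throughout this section $m\ge2$, so $r=h^{1/m}$. We begin with a quantitative form of hidden convexity that is uniform in time and in the delays. Its proof uses iterated rounding in the spirit of [1], with intervals that shrink from one step to the next.

**Theorem 5.1** *Fix $y$, and let $W$ be the set of all frozen velocities $v[y,u]$ on $T$. For every $\bar w\in\operatorname{co}W$ there is a control $u$ with*

$$\max_t\Big|h\sum_{0\le s<t}\big(v[y,u](s)-\bar w(s)\big)\Big|\le Ch^{1/m}.$$

**Proof.** Use the order from Proposition 2.2. We construct partitions of $G$ into intervals $I$, each carrying an element $w_I\in\operatorname{co}W$. Such a partition defines a function $w$ by $w(t):=w_I(t)$ for $\pi(t)\in I$. Call $I$ *settled* if $w_I\in W$. Start with the single interval $G$ carrying $\bar w$, and put

$$M_j:=2^{-j}N_1,\qquad \beta_j:=\lceil2^{-j/2}r/h\rceil,\qquad j=0,1,\dots$$

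At the beginning of step $j$, the unsettled intervals will contain at most $M_j$ points.

Suppose that $M_j\ge2n\beta_j$, and let $R:=\lfloor M_j/(2n\beta_j)\rfloor$. Divide the unsettled intervals into intervals of at most $\beta_j$ points, which inherit their elements $w_I$. This takes at most $M_j/\beta_j$ cuts. At most $KM_j$ times lie over the unsettled intervals. Divide these times, in chronological order, into $R$ groups of at most $\lceil KM_j/R\rceil\le C\beta_j$ times each.

For an unsettled $I$, let $A_Iw_I\in\mathbb R^{nR}$ list the sums of $w_I$ over the intersections of $\pi^{-1}(I)$ with the groups. Apply (SF) to the sets $A_IW$. We can change the elements $w_I$ within $\operatorname{co}W$, keeping $\sum_IA_Iw_I$ fixed, so that at most $nR$ intervals remain unsettled. These contain at most $nR\beta_j\le M_{j+1}$ points. The sum of $w$ over each group is unchanged. Hence each partial sum $\sum_{s<t}w(s)$ changes by at most $C\beta_j$.

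At the first $j$ with $M_j<2n\beta_j$, settle the remaining intervals arbitrarily. The partial sums again change by at most $C\beta_j$. There are at most $1+\log_2N_1$ steps, so the total change, multiplied by $h$, is at most

$$Ch\sum_j\beta_j\le C\big(r+h\log(1/h)\big)\le Cr.$$

The total number of cuts is at most $\sum_jM_j/\beta_j\le C/r$.

Now $w_I=v[y,u_I]$ for every $I$. Put $u:=u_I$ on $\pi^{-1}(I)$. By Proposition 2.2, at most $Cr/h$ points are split. By (G), $h\sum_t|v[y,u](t)-w(t)|\le Cr$, which completes the proof. $\square$

Let $X$ be the set of trajectories of (1.5), and let $X_h$ be the set of piecewise linear interpolants of trajectories of (1.2). Denote their Hausdorff distance in $C([0,t_1];\mathbb R^n)$ by $\operatorname{err}(h)$. If $\varphi$ is Lipschitzian with constant $\ell$, then

$$|\min(P_h)-\inf(P)|\le\ell\operatorname{err}(h).$$

**Theorem 5.2** *Let $\theta_1,\dots,\theta_m$ be linearly independent over $\mathbb Q$, and put $\delta:=h+|\tau-\theta|_\infty$. Then*

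$$\operatorname{err}(h)\le C\big(\lambda_h^{-1}+\sqrt\delta+h^{1/m}\big). \tag{5.1}$$

**Proof.** All trajectories have the same initial point and a common Lipschitz constant, so we may assume $\delta\le1$ and $\lambda_h\ge2$. Extend trajectories by $c$ to negative times, and extend controls by a constant to all times. Define $V[y,u]$ at every point of $[0,t_1]$ by the recursion (2.2), with delays $\theta$ and tail $\dot c$. Estimate (2.3) holds for (1.5) with integrals of $V$ in place of sums of $v$.

For $\rho\ge\delta$, let $Y_\rho$ be the set of numbers within $(K+2)\rho$ of $t_1$ or of a point $k\cdot\theta$, $k\in\mathcal K$. It has measure at most $C\rho$ and contains at most $C\rho/h$ grid points. Let $y\in X\cup X_h$. Let $t$ be a grid point and $s$ a real number with $|t-s|\le\rho$, one of them lying in $[0,t_1]\setminus Y_\rho$. Then, for a grid control $u_h$ and a Borel control $u$,

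$$u_h(t-k\cdot\tau)=u(s-k\cdot\theta)\ \ \forall k\in\mathcal K\quad\Longrightarrow\quad|v[y,u_h](t)-V[y,u](s)|\le C\rho. \tag{5.2}$$

Indeed, $t-k\cdot\tau$ and $s-k\cdot\theta$ have the same sign and differ by at most $(K+1)\rho$. The two recursions therefore have the same structure and the same control values, and their other arguments differ by $O(\rho)$.

*Step 1: from $X$ to $X_h$.* Let $x\in X$ be generated by $u$, and let $V:=V[x,u]$, extended by zero. Thus $V=\dot x$ a.e. on $[0,t_1]$. Put

$$L:=\min\{\lambda_h-1,\lceil\delta^{-1/2}\rceil\},\qquad \Lambda:=\{0,\dots,L-1\}^m,\qquad \rho:=(mL+1)\delta\le C\sqrt\delta.$$

Attach independent marks, uniform on $[0,1]$, to all points of $h\mathbb Z$. Let $\mathbf k(t)$ be the element $k\in\Lambda$ for which $t-k\cdot\tau$ has the smallest mark. Since $L<\lambda_h$, the points $t-k\cdot\tau$ with $k\in\Lambda\cup(\Lambda+e_i)$ are distinct. Hence $\mathbf k(t)$ is uniform on $\Lambda$. Moreover, $\mathbf k(t-\tau_i)=\mathbf k(t)-e_i$ whenever the smallest mark over this union occurs in $\Lambda\cap(\Lambda+e_i)$. This has probability $(L-1)/(L+1)$.

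Let $\sigma$ be uniform on $[0,h)$ and independent of the marks. Define

$$s(t):=t+\sigma+\mathbf k(t)\cdot(\theta-\tau),\qquad \mathbf u(t):=u(s(t)).$$

Then $|s(t)-t|\le\rho$. For each $t$, with probability at least $1-C/L$, we have $s(t-k\cdot\tau)=s(t)-k\cdot\theta$ for all $k\in\mathcal K$. By (5.2),

$$h\sum_{t\in T}\mathbb E\,\big|v[x,\mathbf u](t)-V(s(t))\big|\le C(\rho+1/L).$$

For every grid point $t'\in[0,t_1]$,

$$h\sum_{0\le t<t'}\mathbb E\,V(s(t))=L^{-m}\sum_{k\in\Lambda}\int_0^{t'}V\big(s+k\cdot(\theta-\tau)\big)\,ds=x(t')-c(0)+O(\rho).$$

Apply Theorem 5.1 with $y=x$ and $\bar w=\mathbb E\,v[x,\mathbf u]$, and then apply (2.3). We obtain a discrete trajectory within $C(\rho+1/L+r)$ of $x$. This is bounded by the right-hand side of (5.1).

*Step 2: from $X_h$ to $X$.* Let $y\in X_h$ be generated by $u_h$, and put $\rho_0:=\sqrt\delta$. Write $[s]$ for the largest grid point not exceeding $s$, and $\{s\}$ for the fractional part. Let $\hat v(s):=v[y,u_h]([s])$ on $[0,t_1)$, and $\hat v:=0$ elsewhere. Thus $\hat v=\dot y$ a.e. on $[0,t_1]$.

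By Kronecker's theorem there are $\nu_j\to\infty$ such that $\nu_j\theta_i\to(\tau_i-\theta_i)/\rho_0$ modulo $1$ for all $i$. Define

$$s_j(t):=t+\rho_0\{\nu_jt\},\qquad u^j(t):=u_h([s_j(t)]).$$

Call $t\in[0,t_1]\setminus Y_{2\rho_0}$ *good* if $\{\nu_jt\}$ is farther than $(K+1)\rho_0$ from both $0$ and $1$, and $s_j(t)$ is farther than $h\rho_0$ from the grid. The first condition gives

$$s_j(t-k\cdot\theta)=s_j(t)-k\cdot\tau+o(1),\qquad k\in\mathcal K,$$

uniformly in $t$ as $j\to\infty$. For large $j$, the second condition then gives $u^j(t-k\cdot\theta)=u_h([s_j(t)]-k\cdot\tau)$. By (5.2) with $\rho=2\rho_0$, we have $|V[y,u^j](t)-\hat v(s_j(t))|\le C\rho_0$ at all good $t$.

For every Riemann integrable function $\Psi$,

$$\int_0^{t'}\Psi(t,\{\nu_jt\})\,dt\to\int_0^{t'}\!\!\int_0^1\Psi(t,\sigma)\,d\sigma\,dt \tag{5.3}$$

uniformly in $t'\in[0,t_1]$. Applied to indicator functions, (5.3) shows that the times that are not good have measure at most $C\rho_0$ for large $j$. Applied to $\Psi(t,\sigma)=\hat v(t+\rho_0\sigma)$, it then gives

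$$\max_{t'}\Big|y(t')-c(0)-\int_0^{t'}V[y,u^j](t)\,dt\Big|\le C\rho_0$$

for large $j$. Hence the trajectory generated by $u^j$ is within $C\sqrt\delta$ of $y$. $\square$

The term $\lambda_h^{-1}$ is necessary, because rounding creates relations among the delays that the original system does not have. Let $t_1\ge5\tau^*$, and take $\chi$ as in (3.7). Put $\epsilon_{ij}:=-1$ for $i=j$ and $\epsilon_{ij}:=1$ otherwise. Consider $U=\{-1,1\}^m$, $c\equiv0$, the cost $\varphi(x)=x_{m+1}$, and the system

$$\dot x_j=u_j\quad(j=1,\dots,m),\qquad \dot x_{m+1}(t)=\chi(t)\sum_{i,j=1}^m\big(u_j(t)-\epsilon_{ij}\dot x_j(t-\theta_i)\big)^2. \tag{5.4}$$

**Proposition 5.3** *Let $\theta$ be rationally independent and $t_1\ge5\tau^*$. For (5.4), one has $\inf(P)=0$, while $\min(P_h)\ge2\tau^*/\lambda_h$ for all $h$ and $N$.*

**Proof.** The cost is nonnegative. By Kronecker's theorem, choose large $\nu_j$ such that $\nu_j\theta_i$ is close modulo $1$ to $1/2$ for $i=j$ and to $0$ for $i\ne j$. Let $u_j(t)=1$ if $\{\nu_jt\}<1/2$, and $u_j(t)=-1$ otherwise. The integrand in (5.4) then vanishes outside a set of arbitrarily small measure. Hence $\inf(P)=0$.

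Let $k\cdot N=0$ with $|k|_\infty=\lambda_h$. By minimality, some $k_j$ is odd. Form a closed walk that has $|k_i|$ steps equal to $\operatorname{sign}(k_i)\tau_i$ for each $i$. Order the steps so that a positive step is taken when the current sum is negative, and a negative step when it is positive. All partial sums then lie in $[-\tau^*,\tau^*]$.

Start this walk at each grid point of $[3\tau^*,4\tau^*)$. There are at least $\tau^*/(2h)$ such walks, and all stay in the part of $T$ where $\chi=1$. Fix a control. If $u_j(t)=\epsilon_{ij}u_j(t-\tau_i)$ held along every step of a walk, going around it would give $(-1)^{k_j}=1$. So each walk contains a pair $(t,i)$ where this equality fails. A given pair belongs to at most $|k_i|\le\lambda_h$ of the walks. Thus there are at least $\tau^*/(2h\lambda_h)$ such pairs, and each adds $4h$ to the cost. $\square$

The *Diophantine exponent* $\omega(\theta)$ is the supremum of all $\omega$ for which $|k\cdot\theta|\le|k|^{-\omega}$ has infinitely many solutions $k\in\mathbb Z^m$. It satisfies $m-1\le\omega(\theta)\le\infty$, with $\omega(\theta)=m-1$ for almost all $\theta$; see [17].

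**Theorem 5.4** *Let $\theta$ be rationally independent, and let $N_i$ be an integer nearest to $\theta_i/h$. Then $\operatorname{err}(h)\to0$ as $h\to0$, and the following assertions hold.*

(i) *If (2.6) holds, then $\operatorname{err}(h)\le\mathrm{const}\cdot h^{1/(1+\omega)}$.*

(ii) *Suppose that $|k\cdot\theta|\le A|k|^{-\omega}$ for infinitely many $k\in\mathbb Z^m$, where $A,\omega>0$. Let $t_1\ge5\tau^*$ be an integer multiple of $\theta_1$. Then, for the fixed problem (5.4),*

$$\operatorname{err}(h)\ge\min(P_h)-\inf(P)\ge\mathrm{const}\cdot h^{1/(1+\omega)}$$

*along a sequence $h\to0$.*

*Consequently, the supremum of the orders of convergence valid for all horizons and all systems satisfying the standing assumptions is $1/(1+\omega(\theta))$. The same is true for the optimal values of Lipschitzian costs.*

**Proof.** A fixed nonzero $k$ is not a relation for small $h$. Hence $\lambda_h\to\infty$, and (5.1) gives convergence. In (i), Dirichlet's theorem implies $\omega\ge m-1$, so the assertion follows from (5.1) and (2.7).

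To prove (ii), we find stepsizes for which nearest-point rounding turns an approximate relation into an exact one. For each solution $k^0$ of the given inequality, let $k$ minimize $|k\cdot\theta|$ among nonzero integer vectors with $|k|\le|k^0|$. Then $k$ is also a solution, and $|k|\to\infty$ as $|k^0|\to\infty$.

Fix $\eta>0$ with $3\eta(1+\tau^*/\tau_*)<1/2$. Let $H:=k^\perp$, let $\theta'$ be the projection of $\theta$ onto $H$, and put $R:=\eta|k|/|k\cdot\theta|$. We claim that, for large $|k|$, the convex body

$$\{s\theta'+e:\ R\le s\le2R,\ e\in H,\ |e|\le\eta\}\subset H$$

contains a point of $\mathbb Z^m\cap H$.

The dual of this lattice is the projection of $\mathbb Z^m$ onto $H$. If the claim fails, (FL) gives a nonzero vector $w$ in that projection with

$$R|w\cdot\theta|+2\eta|w|\le C.$$

Write $w=k'-\alpha k$ with $k'\in\mathbb Z^m$ and $|\alpha|\le1/2$. Since $0\ne w\in H$, we have $k'\ne0$. For large $|k|$,

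$$|k'|\le\frac{|k|}2+\frac C\eta<|k|,\qquad |k'\cdot\theta|\le\Big(\frac12+\frac C{\eta|k|}\Big)|k\cdot\theta|<|k\cdot\theta|.$$

This contradicts the choice of $k$ and proves the claim.

Let $N$ be the lattice point so obtained. Since $|\theta-\theta'|=|k\cdot\theta|/|k|$, we have $|N-s\theta|\le3\eta$ for some $s\ge R$. Put $h:=\theta_1/N_1$, which divides $t_1$. Then $|1/h-s|\le3\eta/\theta_1$, and hence $|N_i-\theta_i/h|<1/2$ for all $i$. So $N$ is the nearest-point rounding for this stepsize. For large $|k|$,

$$\frac1h\ge\frac R2\ge\frac{\eta}{2A}|k|^{1+\omega}.$$

Since $k\cdot N=0$, it follows that $\lambda_h\le|k|\le\mathrm{const}\cdot h^{-1/(1+\omega)}$. Proposition 5.3 now gives (ii).

Finally, (i) applies to every $\omega>\omega(\theta)$, and (ii) applies to every positive $\omega<\omega(\theta)$. $\square$

By Dirichlet's theorem, (ii) always applies with $\omega=m-1$. Thus no rationally independent delays admit a general estimate $o(h^{1/m})$ under nearest-point rounding. If $\omega(\theta)=\infty$, the approximations converge, but with no positive order in the worst case.

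We conclude by showing that any loss below the order $1/m$ can be avoided by rounding the delays *less* accurately.

**Corollary 5.5** *Let $\theta$ be rationally independent. For every sufficiently small $h$, the grid delays can be chosen, independently of $f$, $U$, and $c$, so that*

$$|\tau-\theta|_\infty\le Ch^{2/m}\qquad\text{and}\qquad\operatorname{err}(h)\le Ch^{1/m}.$$

**Proof.** By (5.1), it suffices to find $N$ satisfying the first inequality and $\lambda_h\ge h^{-1/m}/C$.

Let $m=2$ and $N_1:=\lceil\theta_1/h\rceil$. The greatest common divisors of $N_1$ with two consecutive integers are coprime divisors of $N_1$. So one of the choices $N_2=\lceil\theta_2/h\rceil$ and $N_2=\lceil\theta_2/h\rceil+1$ has $\gcd(N_1,N_2)\le\sqrt{N_1}$. For this choice, $\lambda_h\ge\sqrt{N_1}$.

Let $m\ge3$, $L:=\lceil h^{-1/m}\rceil$, and $M:=C_2L^{m-2}$, where $C_2\in\mathbb N$ depends only on $m$ and is chosen below. Consider the $M^m$ vectors $N$ with $0\le N_i-\lfloor\theta_i/h\rfloor<M$. All of them satisfy $|\tau-\theta|_\infty\le Ch^{2/m}$. We count those having a relation $k$ with $|k|_\infty\le L$, and we may take $k$ primitive.

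Fix a primitive $k$ with $|k_j|=|k|_\infty=l\le L$. The equation $k\cdot N=0$ determines $N_j$ and requires $\sum_{i\ne j}k_iN_i\equiv0\pmod l$. This congruence has $l^{m-2}$ solutions modulo $l$. So $k$ is a relation for at most $(2M)^{m-1}/l$ of our vectors.

Any such relation also satisfies $|k\cdot\theta|\le CLh^{2/m}<\theta_1/2$ for small $h$. Hence $k_1$ is determined by $k_2,\dots,k_m$, and at most $(4l_0)^{m-1}$ relations have $l_0\le|k|_\infty<2l_0$. Summing over powers of two $l_0\le L$, we find that at most $C_3L^{m-2}M^{m-1}$ vectors are excluded, where $C_3$ depends only on $m$. For $C_2>C_3$, this is less than $M^m$. Thus some $N$ has $\lambda_h>L$. $\square$
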